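\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Pathwise Proof of the Existence of Moments for Polling Systems under the Binomial-Exhaustive Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable polling system with Poisson arrivals, independent service and switchover times, and a fixed polling table, operating under the binomial-exhaustive policy (BEP). Hu, Dong and Perry proved that the steady-state queue at polling epochs has moments of all orders if the moment generating functions of the service times are finite near zero and those of the switchover times are finite everywhere. We give a short proof of this theorem. On every sample path, one cycle of the server removes a fixed fraction of the work and adds an amount whose law does not depend on the state. The only probabilistic estimate needed is that a light-tailed random walk with negative drift has a light-tailed maximum. Under the same condition on the service times, the proof shows that the $\ell$th moment of the queue is finite as soon as the switchover times have finite $\ell$th moments. Combined with a variance estimate, it also recovers, under their hypotheses, those authors' large-switchover-time limits for the moments of the queue.
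\end{abstract}

\section{Introduction}

In a polling system, one server travels among several queues and loses some time on each move. The moments of the steady-state queue lengths are usually computed from recursions for their transforms, and such computations presuppose that the moments are finite. Moment bounds are also what turns a fluid limit into a statement about expected costs; this is their role in \citet{HDP22}, where the binomial-exhaustive policy (BEP) of \citet{Levy88} is shown to be asymptotically optimal.

The main theorem of \citet[Theorem 4.1]{HDP20} supplies the required finiteness. It states that, in a stable system under BEP, the steady-state queue at polling epochs has moments of all orders, provided that each service time has a moment generating function (m.g.f.) that is finite near zero, and each switchover time has an m.g.f.\ that is finite on the positive half-line.

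In this paper we derive that theorem from two observations about a single cycle. First, because the load is less than one, the work decreases at least linearly in the number of services. Second, the number of services is at least linear in the work present when the cycle starts. Each statement holds on every sample path, up to an error controlled by maxima of random walks. Together they show that the work contracts from cycle to cycle, and convexity does the rest.

\subsection{Background and Related Literature}

The proof in \citet{HDP20} represents the generating function of the queue as an infinite product and shows that the product is finite at a point beyond $(1,\dots,1)$. It uses a correlation inequality, a Taylor bound on the transform of the $M/G/1$ busy period, a comparison of a nonlinear recursion with a linear one, and a bound on the spectral radius of a rescaled matrix product.

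A second route goes through branching processes. By \citet{Resing93}, the queue at polling epochs is a multitype Galton--Watson process with immigration, and the stationary moments of subcritical processes of this kind are treated in \citet{Szucs14} and \citet{KW20}. This route asks only for polynomial moments of the service times, and in that respect gives more than either \citet{HDP20} or our main theorem. It requires the branching representation, a proof of subcriticality, moment bounds for busy periods, and the general moment theorem itself. Our proof of the main theorem uses none of these.

The closest earlier work in method is \citet{AFRS98}. That paper bounds vacation and polling systems pathwise, from linear envelopes for the input whose errors may have exponential or polynomial tails. Its basic assumption is that the work leaving in a cycle is at least the work present at the start of the cycle. This covers the gated and exhaustive policies, but not BEP, under which a cycle may pass with no service although the queues are long. Step 2 of our proof takes the place of that assumption. Linear envelopes with exponentially bounded errors are also the basis of \citet{YS93}, and the exponential bound on the maximum of a random walk is classical; see \citet{Kingman64}. For geometric ergodicity and moment stability of other polling models we refer to \citet{AKL92} and \citet{AS96}.

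\subsection{Summary of Our Contribution}

All the results concern the model of Section \ref{sec:model}, in which the load is less than one.

\medskip
\noindent\textbf{A short proof of the existence of all moments.}
If the service times have finite m.g.f.'s near zero, then a fixed multiple of the steady-state work is dominated, in increasing convex order, by the total switchover time of a cycle plus a light-tailed variable (Theorem \ref{thm:main}). This contains Theorem 4.1 of \citet{HDP20} and weakens its hypothesis on the switchover times. The whole proof is in Section \ref{sec:all}.

\medskip
\noindent\textbf{Asymptotic approximation of the moments.}
The light-tailed variable does not depend on the switchover times, so the same bound gives uniform integrability when the scaled switchover times have bounded moments. With a variance estimate, this yields Theorem 6.1 of \citet{HDP20} under its hypotheses (Theorem \ref{thm:asymp}). We do not revisit their necessary condition for the second moment or their results on busy times.

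\medskip
\noindent\textbf{Other policies.}
Under the same condition on the service times, the bound holds, uniformly over the cycles of an initially empty system, for the binomial-gated and base-stock policies (Corollary \ref{cor:other}).

\subsection{Notation}

We write $\Rightarrow$ for convergence in distribution, and $\|X\|_\ell:=\E[|X|^\ell]^{1/\ell}$ for $\ell\ge1$. The unit vectors of $\R^K$ are $e_1,\dots,e_K$, and $\mathbf 1$ is their sum. A random variable is \emph{light-tailed} if its m.g.f.\ is finite in a neighborhood of zero. Fatou's lemma is used in the following form: if $X_m\Rightarrow X$ and $f\ge0$ is continuous, then $\E[f(X)]\le\liminf_m\E[f(X_m)]$.

\subsection{Organization}

Section \ref{sec:model} describes the model, and Section \ref{sec:all} proves the main theorem. The later sections are not needed for that proof. Section \ref{sec:two} treats the first two moments, Section \ref{sec:asymp} the large-switchover-time limits, and Section \ref{sec:other} the other policies. Section \ref{sec:concl} concludes.

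\section{The Model}\label{sec:model}

The model is that of \citet{HDP20}. The queues are indexed by $\cK:=\{1,\dots,K\}$. Queue $k$ has Poisson arrivals of rate $\lambda_k>0$, and i.i.d.\ service times distributed as $S_k$, with mean $1/\mu_k\in(0,\infty)$. The server runs periodically through the stages $\cI:=\{1,\dots,I\}$ of a table, and visits queue $p(i)$ at stage $i$. The move from stage $i$ to the next stage takes a time distributed as $V_i$, with mean $s_i<\infty$. All arrival processes, service times and switchover times are independent. We put $V:=\sum_iV_i$ and $s:=\sum_is_i$, and assume that $s>0$.

The policy has parameters $r_1,\dots,r_I\in[0,1]$. We assume that for each queue $k$ there is a stage $i$ with $p(i)=k$ and $r_i>0$.

\begin{definition}[BEP]
On finding $x$ customers in queue $p(i)$ at stage $i$, the server draws an independent binomial variable $Y_i$ with parameters $x$ and $r_i$. The visit ends when the length of that queue first equals $x-Y_i$.
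\end{definition}

Let $Q(t)=(Q_k(t),k\in\cK)$ be the vector of queue lengths, and let $A_i^{(m)}$ be the polling epoch (the start of the visit) of stage $i$ in cycle $m$. We measure the queues in the norm
\[
w(x):=\sum_{k\in\cK}\frac{|x_k|}{\mu_k},\qquad x\in\R^K,
\]
and call $W(t):=w(Q(t))$ the \emph{work}.

\paragraph{Stability.}
We assume throughout that $\rho:=\sum_k\rho_k<1$, where $\rho_k:=\lambda_k/\mu_k$. The Markov chain $\{Q(A_i^{(m)}):m\ge1\}$ then has a unique stationary law, to which it converges from the empty state \citep{FJ94}; see also Remark \ref{rem:erg}. We write $Q(A_i)$ for a vector with this law, and $W(A_i):=w(Q(A_i))$.

\section{Sufficient Condition for Finite Moments of All Orders}\label{sec:all}

\begin{theorem}\label{thm:main}
Assume that $S_k$ is light-tailed for each $k\in\cK$. Then there are a constant $\kappa\in(0,1)$ and a light-tailed random variable $Z\ge0$, independent of $V$, such that
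\begin{equation}\label{eq:main}
\E[f(\kappa W(A_i))]\le\E[f(V+Z)]
\end{equation}
for all $i\in\cI$ and all nondecreasing convex $f:[0,\infty)\to[0,\infty)$. Neither $\kappa$ nor the law of $Z$ depends on the switchover-time distributions. In particular:
\begin{enumerate}[(i)]
\item For all $\ell\ge1$, $k\in\cK$ and $i\in\cI$,
\[
\|Q_k(A_i)\|_\ell\le\frac{\mu_k}{\kappa}\Big(\sum_{j\in\cI}\|V_j\|_\ell+\|Z\|_\ell\Big).
\]
Thus the queue has moments of all orders whenever the switchover times do.
\item If the switchover times are light-tailed, then so is $W(A_i)$.
\end{enumerate}
\end{theorem}

Switchover times with finite m.g.f.'s have moments of all orders, so (i) contains Theorem 4.1 of \citet{HDP20}. The proof uses one standard lemma, which is proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:rw}
Let $X_1,X_2,\dots$ be i.i.d.\ and light-tailed, and let $b>\E[X_1]$. Then the nonnegative random variable $\sup_{n\ge0}\sum_{j=1}^n(X_j-b)$ is light-tailed.
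\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any stage can be labeled first, and the constants below do not depend on this choice. It therefore suffices to prove \eqref{eq:main} for stage $1$. Consider one cycle, with polling epochs $A_1,\dots,A_I$, and let $W$ and $W'$ be the work at its start and at its end. Let $N_i$ be the number of services at stage $i$, and let $N:=\sum_iN_i$.

Let $G(t)$ be the work brought by the arrivals in $t$ time units, each arrival to queue $k$ counting $1/\mu_k$. Then $\E[G(t)]=\rho t$ and $\E[e^{\theta G(t)}]=e^{\psi(\theta)t}$, where $\psi(\theta):=\sum_k\lambda_k(e^{\theta/\mu_k}-1)$. Since Poisson processes have stationary independent increments, we may generate the cycle from the switchover times and the following independent inputs, all drawn afresh for each cycle.
\begin{itemize}
\item For each stage $i$, an i.i.d.\ sequence of services, each consisting of a service time and the arrivals during it. The visit uses the first $N_i$ of them. The $j$th changes the work by an amount $\xi_{i,j}$, distributed as $G(S_{p(i)})-1/\mu_{p(i)}$.
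\item For each stage $i$, i.i.d.\ Bernoulli$(r_i)$ variables $\beta_{i,j}$, $j\ge1$. The sum of the first $Q_{p(i)}(A_i)$ of them is $Y_i$.
\item A copy of the arrival processes whose clock runs only while the server is switching. The switchovers of the cycle thus add $G(V)$ to the work.
\end{itemize}
Put
\[
\delta:=\frac{1-\rho}{2\max_k\mu_k}\qquad\text{and}\qquad r_*:=\tfrac12\min\{r_i:r_i>0\}.
\]
Each $\xi_{i,j}$ has mean $-(1-\rho)/\mu_{p(i)}<-\delta$, and is light-tailed because $S_{p(i)}$ is and $\psi(\theta)\to0$ as $\theta\to0$. Apply Lemma \ref{lem:rw} to $(\xi_{i,j})_j$ with $b=-\delta$, to $(-\beta_{i,j})_j$ with $b=-r_*$ when $r_i>0$, and to $(G(j)-G(j-1))_j$ with $b=1$. Let $R$ be one plus the largest of these finitely many suprema. Then $R$ is light-tailed, it involves neither $W$ nor the switchover times, and
\begin{equation}\label{eq:env}
\sum_{j=1}^n\xi_{i,j}\le R-\delta n,\qquad
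\sum_{j=1}^n\beta_{i,j}\ge r_*n-R\ \ \text{if }r_i>0,\qquad
G(t)\le t+R.
\end{equation}
(For the last bound, use $G(t)\le G(\lceil t\rceil)$.) These inequalities hold for all integers $n\ge0$ and all $t\ge0$ at once, so we may substitute random values for $n$ and $t$.

\medskip
\noindent\emph{Step 1: Services remove work.}
By the first and third bounds in \eqref{eq:env},
\begin{equation}\label{eq:step1}
W'=W+\sum_{i\in\cI}\sum_{j=1}^{N_i}\xi_{i,j}+G(V)\le W-\delta N+V+(I+1)R.
\end{equation}

\noindent\emph{Step 2: Work forces services.}
Fix a queue $k$, and a stage $i$ with $p(i)=k$ and $r_i>0$. Only one customer leaves per service, so $Y_i\le N_i$ and $Q_k(A_1)\le Q_k(A_i)+(N-N_i)$. The second bound in \eqref{eq:env} gives $r_*Q_k(A_i)\le Y_i+R$. Since $r_*\le1$, it follows that $r_*Q_k(A_1)\le N+R$. Dividing by $\mu_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:step2}
r_*W\le w(\mathbf 1)(N+R).
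\end{equation}

\noindent\emph{Step 3: The work contracts.}
Let $\kappa:=\delta r_*/w(\mathbf 1)\in(0,1)$ and $Z:=(I+1+\delta)R$. By \eqref{eq:step2}, $\delta N\ge\kappa W-\delta R$, so \eqref{eq:step1} becomes
\begin{equation}\label{eq:contr}
W'\le(1-\kappa)W+V+Z.
\end{equation}
After multiplication by $\kappa$, the right-hand side is a convex combination of $\kappa W$ and $V+Z$. Hence
\[
\E[f(\kappa W')]\le(1-\kappa)\,\E[f(\kappa W)]+\kappa\,\E[f(V+Z)].
\]
Start the system empty. Since $f(0)\le\E[f(V+Z)]$, induction on $m$ gives
\begin{equation}\label{eq:unif}
\E\big[f\big(\kappa W(A_1^{(m)})\big)\big]\le\E[f(V+Z)]\qquad\text{for all }m\ge1,
\end{equation}
and \eqref{eq:main} follows by Fatou's lemma. For (i), take $f(x)=x^\ell$ and use $Q_k\le\mu_kW$ and Minkowski's inequality. For (ii), take $f(x)=e^{\theta x}$ with $\theta>0$ small.
\end{proof}

\subsection{Proof of the Auxiliary Lemma}\label{sec:aux}

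\begin{proof}[Proof of Lemma \ref{lem:rw}]
The function $\varphi(\theta):=\E[e^{\theta(X_1-b)}]$ has $\varphi(0)=1$ and $\varphi'(0)<0$, so $\varphi(\theta)<1$ for some $\theta>0$. Bounding a supremum by a sum,
\[
\E\Big[\sup_{n\ge0}e^{\theta\sum_{j=1}^n(X_j-b)}\Big]\le\sum_{n\ge0}\varphi(\theta)^n<\infty.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:erg}
The stability result quoted in Section \ref{sec:model} is not an additional ingredient of the proof. From any state, the system empties in one cycle with positive probability: it suffices that nobody arrives and that $Y_i$ is maximal whenever $r_i>0$. So the chain has a single closed class, which is aperiodic and contains the empty state. By \eqref{eq:unif} with $f(x)=x$, the laws of the chain started empty are tight, and this class is therefore positive recurrent.
\end{remark}

\section{The First Two Moments}\label{sec:two}

To identify the limits of the moments we need the mean and a bound on the variance. Here we do use the branching structure of BEP. For $i\in\cI$ and $k=p(i)$, define a nonnegative $K\times K$ matrix $M_i$ by
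\[
M_ie_k=(1-r_i)e_k+\frac{r_i}{\mu_k-\lambda_k}\sum_{h\ne k}\lambda_he_h,\qquad M_ie_h=e_h\quad\text{for }h\ne k.
\]
With $\lambda:=(\lambda_1,\dots,\lambda_K)$, the first-order buffer occupancy equations of \citet{HDP20} read
\begin{equation}\label{eq:q}
q(a_{i+1})=M_i\,q(a_i)+s_i\lambda,\quad i\in\cI,\qquad q(a_{I+1}):=q(a_1).
\end{equation}

\begin{proposition}\label{prop:two}
\leavevmode
\begin{enumerate}[(i)]
\item The equations \eqref{eq:q} have a unique solution, and $\E[Q(A_i)]=q(a_i)$ for all $i\in\cI$.
\item If all service and switchover times have finite second moments, then
\[
\E\big[w\big(Q(A_i)-q(a_i)\big)^2\big]\le C\sigma^2,\qquad\text{where }\sigma^2:=s+\sum_{j\in\cI}\Var(V_j),
\]
and $C$ does not depend on the switchover-time distributions.
\end{enumerate}
\end{proposition}

\begin{proof}
Below, $C$ denotes constants that depend neither on the switchover-time distributions nor on the cycle.

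\emph{Proof of (i).}
For $k=p(i)$ we have $w(M_ie_k)=w(e_k)-r_i(1-\rho)/(\mu_k-\lambda_k)$, so no $M_i$ increases the norm $w$. In the product $M:=M_I\cdots M_1$, the vector $e_k$ is unchanged until the first stage with $p(i)=k$ and $r_i>0$, where its norm strictly drops. Hence
\[
w(Mx)\le\gamma\,w(x)\quad\text{for all }x\in\R^K,\qquad\text{where }\gamma:=\max_k\frac{w(Me_k)}{w(e_k)}<1.
\]
Thus \eqref{eq:q} has a unique solution, given by $q(a_1)=\sum_{n\ge0}M^n\sum_iM_I\cdots M_{i+1}s_i\lambda$. It is nonnegative and linear in $(s_1,\dots,s_I)$, and $w(q(a_i))\le Cs$.

A visit to queue $k=p(i)$ lasts for $Y_i$ independent busy periods $\Theta_k$ of the $M/G/1$ queue with parameters $\lambda_k$ and $S_k$. Recall that $\E[\Theta_k]=1/(\mu_k-\lambda_k)$ and $\E[\Theta_k^2]=\E[S_k^2]/(1-\rho_k)^3$. In any cycle, therefore,
\[
Q(A_{i+1})=Q(A_i)+\sum_{j=1}^{Q_k(A_i)}X_j+\Pi_i,
\]
where $\Pi_i$ counts the arrivals during the switchover, the vectors $X_j$ are i.i.d., and $Q(A_i)$, $(X_j)_j$ and $\Pi_i$ are independent. With probability $1-r_i$ the vector $X_j$ is zero. Otherwise its $k$th coordinate is $-1$, and its other coordinates count the arrivals to the other queues during a busy period $\Theta_k$. Since $\E[X_j]=M_ie_k-e_k$ and $\E[\Pi_i]=s_i\lambda$,
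\begin{equation}\label{eq:lin}
Q(A_{i+1})=M_iQ(A_i)+s_i\lambda+\varepsilon_i,\qquad
\varepsilon_i:=\sum_{j=1}^{Q_k(A_i)}\big(X_j-\E[X_j]\big)+\Pi_i-s_i\lambda,
\end{equation}
and $\varepsilon_i$ has conditional mean zero given $Q(A_i)$. Start the system empty. By induction, $\E[Q(A_i^{(m)})]\le q(a_i)$ coordinatewise for all $i$ and $m$. The steady-state means are therefore finite, by Fatou's lemma, and by \eqref{eq:lin} they solve \eqref{eq:q}.

\emph{Proof of (ii).}
In cycle $m$ of the system started empty, the $h$th coordinate of $\varepsilon_i$ has second moment
\[
\E\big[Q_k(A_i^{(m)})\big]\Var(X_{1,h})+\lambda_hs_i+\lambda_h^2\Var(V_i)\le C\sigma^2.
\]
Hence $\|w(\varepsilon_i)\|_2\le C\sigma$. Let $\Delta_m:=w\big(Q(A_1^{(m)})-q(a_1)\big)$. Subtracting \eqref{eq:q} from \eqref{eq:lin} and going once around the table gives $\Delta_{m+1}\le\gamma\Delta_m+\sum_iw(\varepsilon_i)$. So $\|\Delta_{m+1}\|_2\le\gamma\|\Delta_m\|_2+C\sigma$. As $\Delta_1$ is a constant, $\limsup_m\|\Delta_m\|_2\le C\sigma/(1-\gamma)$. Fatou's lemma proves the claim for stage $1$, and relabeling proves it for the other stages.
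\end{proof}

\section{Asymptotics of the Moments}\label{sec:asymp}

Consider a sequence of systems, indexed by $n\ge1$, that differ only in their switchover times $V_i^n$. Let $\bar V_i^n:=V_i^n/n$, and let $\bar Q^n(i)$ be the steady-state queue at the polling epoch of stage $i$ in system $n$, divided by $n$.

\begin{assumption}\label{as:scale}
For each $i\in\cI$, $\E[\bar V_i^n]=s_i$ for all $n$, and $\bar V_i^n\Rightarrow s_i$ as $n\to\infty$.
\end{assumption}

The next result is Theorem 6.1 of \citet{HDP20}, except that in (iii) the switchover times need only have finite moments, rather than finite m.g.f.'s.

\begin{theorem}\label{thm:asymp}
Let Assumption \ref{as:scale} hold, and let $q$ solve \eqref{eq:q}. The following hold for all $i\in\cI$ and $h,k\in\cK$.
\begin{enumerate}[(i)]
\item $\E[\bar Q^n_k(i)]=q_k(a_i)$ for all $n$.
\item Suppose that all service and switchover times have finite second moments, and that $\E[(\bar V_j^n)^2]\to s_j^2$ for each $j\in\cI$. Then $\E[\bar Q^n_h(i)\bar Q^n_k(i)]$ is finite and converges to $q_h(a_i)q_k(a_i)$.
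\item Suppose that the service times are light-tailed, that the switchover times have moments of all orders, and that $\E[(\bar V_j^n)^\ell]\to s_j^\ell$ for each $j\in\cI$ and each integer $\ell\ge3$. Then, for every $\ell\ge1$, $\E[\bar Q^n_k(i)^\ell]$ is finite and converges to $q_k(a_i)^\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Proposition \ref{prop:two}(i), because the solution of \eqref{eq:q} is linear in the mean switchover times. Under the hypotheses of (ii), Proposition \ref{prop:two}(ii) gives
\[
\E\big[w\big(\bar Q^n(i)-q(a_i)\big)^2\big]\le C\Big(\frac sn+\sum_{j\in\cI}\Var(\bar V_j^n)\Big)\to0.
\]
Thus $\bar Q^n(i)\to q(a_i)$ in $L^2$, which proves (ii).

In (iii), the third moments of $\bar V_j^n$ are bounded, so $\E[(\bar V_j^n)^2]\to s_j^2$ and the $L^2$ convergence holds again. By Theorem \ref{thm:main}(i),
\[
\sup_n\|\bar Q^n_k(i)\|_{\ell+1}\le\frac{\mu_k}{\kappa}\Big(\sum_{j\in\cI}\sup_n\|\bar V_j^n\|_{\ell+1}+\|Z\|_{\ell+1}\Big)<\infty.
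\]
The variables $\bar Q^n_k(i)^\ell$ are therefore uniformly integrable, and (iii) follows.
\end{proof}

\section{Applications to Other Policies}\label{sec:other}

The policy entered the proof of \eqref{eq:unif} only through the lower bound on $N_i$ in Step 2. We illustrate this with the two policies that \citet{HDP20} study by simulation. Under the \emph{binomial-gated policy}, the server performs exactly $Y_i$ services at stage $i$, with $Y_i$ as in Section \ref{sec:model}. Under the \emph{base-stock policy}, each stage has a level $y_i\in\{0,1,\dots\}$, and the server stays as long as queue $p(i)$ is longer than $y_i$.

\begin{corollary}\label{cor:other}
Assume that the service times are light-tailed. Under either of these policies, \eqref{eq:unif} holds for the system started empty, with a constant $\kappa\in(0,1)$ and a light-tailed $Z\ge0$ that do not depend on the switchover times. Hence any limit in distribution of $Q(A_1^{(m)})$ has a finite $\ell$th moment, $\ell\ge1$, whenever the switchover times do.
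\end{corollary}

\begin{proof}
Under the binomial-gated policy $N_i=Y_i$, and the proof of Theorem \ref{thm:main} applies unchanged. Under the base-stock policy, $N_i\ge Q_k(A_i)-y_i$ for $k=p(i)$, so that $Q_k(A_1)\le N+y_i$. Thus \eqref{eq:step2} holds with $r_*=1$ and with $R$ increased by $\max_iy_i$. Steps 1 and 3 are as before.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a stable polling system under BEP with light-tailed service times, the existence of moments follows from the pathwise inequality \eqref{eq:contr}, which in turn follows from one estimate for random walks. The resulting bound separates the contribution of the switchover times from that of the services. For this reason it needs only the corresponding moment of the switchover times, and it supplies the uniform integrability behind the large-switchover-time approximations. The bound extends to the binomial-gated and base-stock policies; we have not proved convergence of the scaled moments for those policies.

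\end{document}
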